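# Pairs, triples, and the minimax rate for causal effects under designed linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounders missing from a large primary study can often be obtained for some records by data linkage. Existing designs choose a linkage probability to minimize an asymptotic variance. We determine how much more can be gained when the analyst chooses which of the $N$ records to link, with at most $n$ links on average. Suppose that $d$ continuous confounders are always observed and $q$ more require linkage. We assume a bounded outcome, strict positivity, and a common known Hölder smoothness $s>0$ for the confounder density, propensity score and outcome mean. Up to logarithmic factors, we find the minimax rate for the average treatment effect over all estimators and all sequential, outcome-dependent designs. A single wave of linkage that uses only the observed confounders attains it. Independent linkage with a fixed probability function cannot beat $n^{-4s/(4s+d+q)}$, whereas $d$ disappears from the optimal exponent once $N$ is a large enough power of $n$. When $d>12s+2q$, there is an intermediate range in which the cubic part of the functional determines the rate. This regime does not occur under independent linkage in the same model.

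*Keywords:* Higher-order influence function; Linked data; Minimax lower bound; Two-phase sampling.

## 1 Introduction

Administrative databases record treatments and outcomes for many people but often omit important confounders. Linkage to a second source can supply these variables. When each link requires a chart review, an assay or a fee, the investigator must decide which records to link.

Luo et al. (2023) proposed a triply robust estimator of the average treatment effect (ATE) from linked data. Their Theorem 4 gives root-$n$ inference when products of nuisance errors are sufficiently small. Their Section 4.1 optimizes a constant linkage probability under a cost constraint, and they left covariate- and outcome-dependent allocation for future work. Tao et al. (2020) and Wang et al. (2023) studied such allocations in two-phase studies through asymptotic variances. Gan et al. (2021) bounded the sample complexity of selectively revealing a categorical confounder. In all of these analyses, the design changes the constant in a parametric rate.

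A separate literature treats nuisance functions that are too rough for a parametric rate. With $n$ independent observations of dimension $D$ and smoothness $s<D/4$, nonlinear integral functionals generally cannot be estimated faster than $n^{-4s/(4s+D)}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995). The obstruction is the quadratic term of the functional. Kerkyacharian and Picard (1996) showed, for univariate densities, that the cubic term can be estimated at no further cost in rate. Robins et al. (2008, 2009, 2017) developed the corresponding theory for causal and missing-data parameters. There the sampling scheme is given.

This paper optimizes the design and the estimator together, in a model with one known Hölder index. We obtain the minimax rate, up to logarithms, for every smoothness level and every relation between the two sample sizes. Three conclusions follow.

1. If $s<(d+q)/4$ and the primary study is polynomially larger than the budget, linking clusters of similar records improves the rate by a power of $n$. No fixed linkage probability does so.
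2. Looking at treatments, outcomes or earlier links gives no further polynomial gain.
3. The quadratic term no longer always determines the rate. In an explicit range the cubic term does, and the ATE is polynomially harder to estimate than a weighted effect built from quadratic functionals.

Our estimator borrows the multiresolution truncation of higher-order terms from Kerkyacharian and Picard (1996) and Robins et al. (2008). It uses a separate sample for each factor, as in Newey and Robins (2018). Evaluating smaller terms at fewer random locations is the principle of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). The lower bound starts from the classical random-bump construction. The new ingredients are an information bound for pairs and triples under sequential linkage, and a one-wave design that matches it using a finite pool of records.

Section 2 defines the model and the designs. Section 3 states the lower and upper bounds. Section 4 treats independent linkage, costs and other estimands. Section 5 works out an example, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

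## 2 Notation, assumptions, and designs

Let $Z\in\{0,1\}$ be the treatment and $Y=ZY_1+(1-Z)Y_0\in[0,1]$ the outcome. The confounders are $U=(X,V)\in[0,1]^d\times[0,1]^q$, where $d,q\ge1$, and we put $D=d+q$. The study consists of $N$ independent copies of $(X,V,Z,Y)$. The primary data are $(X_i,Z_i,Y_i)_{i\le N}$. The value $V_i$ is seen only if unit $i$ is linked, which we indicate by $R_i=1$.

Write $p$ for the density of $U$, $\pi(u)=\mathrm{pr}(Z=1\mid U=u)$, and $\mu_z(u)=\mathbb E(Y\mid Z=z,U=u)$. Fix known constants $s>0$, $L\ge2$ and $c_0\in(0,1/4]$.

**Assumption 1.** $Z$ is independent of $(Y_0,Y_1)$ given $U$.

**Assumption 2.** $p\ge c_0$ and $c_0\le\pi\le1-c_0$.

**Assumption 3.** Let $k=\lceil s\rceil-1$. The functions $p,\pi,\mu_0,\mu_1$ and their partial derivatives up to order $k$ are bounded by $L$. The derivatives of order $k$ are Hölder with exponent $s-k$ and constant $L$.

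Let $\mathcal P$ be the resulting model. The ATE is
$$\tau=\mathbb E(Y_1-Y_0)=\int(\mu_1-\mu_0)\,p .$$

A *design* sees all the primary data and an independent source of randomness. At each step it either links a new unit or stops, and it may use every value of $V$ revealed so far. It has *budget* $n$ if $\mathbb E_P\sum_iR_i\le n$ for all $P\in\mathcal P$. Define
$$\mathcal R(n,N)=\inf_{\text{design},\,\widehat\tau}\ \sup_{P\in\mathcal P}\{\mathbb E_P(\widehat\tau-\tau)^2\}^{1/2},$$
where the infimum runs over designs with budget $n$ and all estimators.

Throughout, $n\le N$ and $n$ exceeds a fixed threshold. This threshold, the positive constants $c$ and $C$, and the constants implicit in $\lesssim$ depend only on $(s,d,q,L,c_0)$.

## 3 Estimation

### 3.1 A lower bound for all designs

Define
$$r_2=\min\Big\{n^{-\frac{2s}{4s+q}},\ (nN)^{-\frac{2s}{4s+D}}\Big\},\qquad
r_3=\min\Big\{n^{-\frac{3s}{6s+2q}},\ (nN^2)^{-\frac{3s}{6s+2D}}\Big\},$$
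and
$$r(n,N)=\max\Big\{n^{-1/2},\ n^{-\frac{4s}{4s+q}},\ N^{-\frac{4s}{4s+D}},\ r_2,\ r_3\Big\}.\tag{1}$$

**Theorem 1.** *Under Assumptions 1–3,*
$$\mathcal R(n,N)\ge c\,r(n,N)/\log n .$$
*The bound already holds on a submodel in which $Y$ is binary and the law of $(X,Z,Y)$ is known.*

The first two terms of (1) form the classical rate for $n$ complete records with $V$ as the only confounder. The third is the price of nonlinearity even when all $N$ records are linked.

The last two terms arise because the analyst can match on $X$ but must rely on chance for a match on $V$. Put
$$\kappa(h)=\frac{h^{-q}}{\max(1,Nh^d)} .$$
An $X$-cube of side $h$ offers about $\max(1,Nh^d)$ units at best, and two of them have $V$-values within $h$ with probability about $h^q$. Thus $n$ links yield at most about $n/\kappa(h)^{t-1}$ groups of $t$ units that are close in both variables.

Fluctuations at scale $h$ can move the $t$th-order part of $\tau$ by $h^{ts}$, and detecting this takes about $h^{-2ts}$ such groups. Accordingly, for $t=2,3$,
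$$r\ge r_t\iff nr^2\ge\kappa\big(r^{1/(ts)}\big)^{t-1}.\tag{2}$$
The equivalence (2) is direct algebra. Lemma S2 makes the counting argument rigorous.

### 3.2 A one-wave design that attains the bound

**Theorem 2.** *Under Assumptions 1–3, there are a design with budget $n$ and an estimator $\widehat\tau$ such that*
$$\sup_{P\in\mathcal P}\{\mathbb E_P(\widehat\tau-\tau)^2\}^{1/2}\le C\,r(n,N)(\log n)^C .$$
*The set of linked units depends only on $X_1,\ldots,X_N$ and independent randomization.*

The construction has three parts.

(a) Two simple random samples provide a pilot fit and a first-order estimator.

(b) The remaining bias is expanded into multilinear terms, with one resolution for each factor. Only polylogarithmically many terms are retained.

(c) Each retained term is estimated on randomly chosen cubes of the $X$-space. Smaller terms receive larger clusters of links. At resolutions where the primary data are sparse, a unit is linked only if it has the neighbors in $X$ that the term requires.

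The expansion goes beyond third order, but factors after the third turn out to cost only a constant. This is why (1) contains no term $r_4$.

## 4 Extensions and connections

### 4.1 Connection with missing data

Call a design *independent* if, given the full data, the $R_i$ are independent Bernoulli variables with means $\rho(X_i,Z_i,Y_i)$. Here $\rho$ is a nonrandom function that may depend on $n$ and $N$. This class includes simple random linkage, covariate-dependent linkage and missingness at random, which are the three mechanisms considered by Luo et al. (2023). Let $\mathcal R_{\rm ind}$ be the minimax risk over independent designs with budget $n$.

**Theorem 3.** *Put $r_{\rm ind}=\max\{n^{-1/2},n^{-4s/(4s+D)}\}$. Under Assumptions 1–3, for every $N\ge n$,*
$$c\,r_{\rm ind}\le\mathcal R_{\rm ind}(n,N)\le C\,r_{\rm ind}(\log n)^C .$$

Under the design of Theorem 2, the vector $(R_i)_i$ is independent of $(V_i,Z_i,Y_i)_i$ given $(X_i)_i$. This is the joint version of the selection assumption of Luo et al. (2023). The gain over Theorem 3 therefore comes from dependence among the linkage indicators.

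### 4.2 Allocation under a cost constraint

Suppose a primary record costs $C_1$, a link costs $C_2\ge C_1$, and the expected total cost may not exceed $C_{\rm tot}$. Every feasible allocation has $n\le C_{\rm tot}/C_2$ and $N\le C_{\rm tot}/C_1$. Halving both arguments changes (1) by a constant factor.

Theorems 1 and 2 thus give the optimal error $r(C_{\rm tot}/C_2,C_{\rm tot}/C_1)$ up to logarithms, and an equal division of funds attains it. By Theorem 3, making primary records cheaper does not improve the rate of any independent design.

### 4.3 Other causal estimands

Consider the causal risk ratio $\xi=\mathbb E(Y_1)/\mathbb E(Y_0)$ and the weighted effect
$$\tau_w=\frac{\int p^2\pi(1-\pi)(\mu_1-\mu_0)}{\int p^2\pi(1-\pi)} .$$
The latter weights each confounder value by the frequency of close treated–control pairs there.

**Proposition 4.** *Under Assumptions 1–3:*

*(a) Theorems 1–3 hold for $\xi$ on the submodel where $\mathbb E(Y_0)\ge c_0$.*

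*(b) Theorems 1–3 hold for $\tau_w$, with $r_3$ deleted from (1).*

Thus $\tau$ and $\tau_w$ have the same minimax exponent under independent linkage. Under optimal linkage, their exponents differ whenever $r_3$ strictly determines the exponent of (1).

## 5 Numerical illustration

Let $N=n^\gamma$ with $\gamma\ge1$. Theorems 1 and 2 give $\mathcal R(n,N)=n^{-e(\gamma)+o(1)}$, where
$$e(\gamma)=\min\left\{\frac12,\ \frac{4s}{4s+q},\ \frac{4s\gamma}{4s+D},\
\max\Big(\frac{2s}{4s+q},\frac{2s(1+\gamma)}{4s+D}\Big),\
\max\Big(\frac{3s}{6s+2q},\frac{3s(1+2\gamma)}{6s+2D}\Big)\right\}.$$
If $s<D/4$, then $e(\gamma)>e(1)$ for every $\gamma>1$. For large $\gamma$, the exponent does not involve $d$.

Suppose $d>12s+2q$, which is equivalent to $6s/D<2s/(4s+q)$. Then a nonempty interval of values $\gamma>1$ satisfies
$$\max\Big(\frac{6s}D,\frac{3s}{6s+2q}\Big)<\frac{3s(1+2\gamma)}{6s+2D}<\frac{2s}{4s+q}.$$
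The middle expression is below $4s\gamma/(4s+D)$ exactly when it exceeds $6s/D$. On this interval, therefore, the triple term alone determines the rate.

Table 1 gives an example. Independent linkage has exponent $1/10$ throughout.

**Table 1.** Exact minimax exponents for $s=1/2$, $d=17$ and $q=1$.

| Range of $\gamma$ | $e(\gamma)$ | Binding term of (1) |
|---|---|---|
| $[1,3]$ | $\gamma/10$ | complete-data rate |
| $[3,17/5]$ | $3/10$ | $r_3$, isolated triples |
| $[17/5,23/6]$ | $(1+2\gamma)/26$ | $r_3$, triples within clusters |
| $[23/6,17/3]$ | $1/3$ | $r_2$, isolated pairs |
| $[17/3,9]$ | $(1+\gamma)/20$ | $r_2$, pairs within clusters |
| $[9,\infty)$ | $1/2$ | parametric rate |

## 6 Discussion

With rough nuisance functions and a large primary study, the arrangement of the linked records affects the rate, while the choice of a linkage probability does not. Formula (1) gives the full extent of this gain up to logarithms.

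The results are asymptotic, and the largest gains need a primary study far larger than the linked sample. They apply when the analyst controls linkage. We have not determined the sharp logarithmic factors. Unknown smoothness and different smoothness indices for $p$, $\pi$ and $\mu_z$ are also outside the scope of the theorems.

---

# Supplementary Material

## S1 The proof of Theorem 1

### S1.1 A family of laws

Fix a smooth function $\psi$ with compact support in $(0,1)^D$ such that
$$|\psi|\le1,\qquad \int\psi(x,v)\,dv=0\ \text{ for all }x,\qquad \int\psi^3>0 .$$
The product of a nonnegative bump in $x$ and a skewed mean-zero function of $v$ will do.

For $1/h$ an integer, divide $[0,1]^D$ into cubic *cells* of side $h$. Let $\psi_j$ be the copy of $\psi$, of the same height, rescaled to cell $j$. For $\omega_j\in[-2,2]$, put
$$\varphi=\varepsilon\sum_j\omega_j\psi_j,\qquad \varepsilon=c_1h^s .$$
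Under $P_\omega$, let $X$ be uniform and let $(Z,Y)$ be uniform on $\{0,1\}^2$ and independent of $X$. Given these variables, let $V$ have density $1+A\varphi(X,v)$, where $A=ZY$. The law of the primary data does not depend on $\omega$. Moreover,
$$p=1+\frac\varphi4,\qquad \pi=\frac{2+\varphi}{4+\varphi},\qquad \mu_1=\frac{1+\varphi}{2+\varphi},\qquad \mu_0=\frac12 .$$
The Hölder norm of $\varphi$ is $O(c_1)$. Hence, for a small fixed $c_1\le1/4$, every $P_\omega$ lies in $\mathcal P$, with potential outcomes drawn independently of $Z$ given $U$. Since $\int\varphi=0$,
$$\tau(P_\omega)=\int\frac{\varphi(4+\varphi)}{8(2+\varphi)}
=-\frac1{16}\int\varphi^2+\frac1{32}\int\varphi^3+O(\varepsilon^4).\tag{S1}$$

For $t=2,3$, we compare two priors under which the $\omega_j$ are independent with common law $\nu_0$ or $\nu_1$.

- For $t=2$, $\nu_0$ is the point mass at zero and $\nu_1$ is uniform on $\{-1,1\}$.
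- For $t=3$, $\nu_0$ gives masses $1/3$ and $2/3$ to $2$ and $-1$, and $\nu_1$ is its reflection about zero.

In each case the first $t-1$ moments agree and the $t$th moments differ. By (S1), for small $h$ the two prior means of $\tau$ differ by some $\delta\gtrsim\varepsilon^t$.

The cells contribute independently to $\tau$, each by $O(\varepsilon^2h^D)$. The prior standard deviations are therefore $O(\varepsilon^2h^{D/2})$. This is $o(\delta)$ as $h\to0$ if $t=2$, or if $t=3$ and $s<D/2$. In those cases, for small $h$, $\tau$ lies within $\delta/4$ of its prior mean with probability at least $7/8$.

Suppose the two mixture laws of the observed data are within total variation distance $1/2$. The test that selects the prior mean nearer to $\widehat\tau$ then has error probabilities summing to at least $1/2$. So $|\widehat\tau-\tau|\ge\delta/4$ with probability at least $1/8$ under one mixture, and
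$$\sup_P\{\mathbb E_P(\widehat\tau-\tau)^2\}^{1/2}\gtrsim h^{ts}.\tag{S2}$$

### S1.2 Independent linkage

**Lemma S1.** *Under any independent design with budget $n$, every estimator has maximum root mean squared error at least $c\,n^{-4s/(4s+D)}$.*

*Proof.* Let $\mathbb E_0$ denote expectation at $\omega=0$. Since $\mathbb E_0\rho\le n/N$, at least half of the $X$-cubes $Q$ of side $h$ satisfy $\mathbb E_0\{\rho\,1(X\in Q)\}\le2nh^d/N$. Use the priors for $t=2$ on the cells above these cubes, and set $\omega_j=0$ elsewhere. The argument for (S2) is unchanged.

The likelihood ratio of one observed record is $1+RA\varphi(U)$. On the chosen cells, $\alpha_j=\mathbb E_0(\rho A\psi_j^2)\le2nh^D/N$. For independent draws $\omega,\omega'$ from the second prior,
$$1+\chi^2=\mathbb E\Big(1+\varepsilon^2\sum_j\alpha_j\omega_j\omega_j'\Big)^N
\le\prod_j\cosh(N\varepsilon^2\alpha_j)\le\exp(2n^2\varepsilon^4h^D).$$
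Take $h$ to be a small multiple of $n^{-2/(4s+D)}$ and apply (S2). ∎

Linking every unit is an independent design with budget $N$, and it is at least as informative as any design. Hence $\mathcal R(n,N)\gtrsim N^{-4s/(4s+D)}$.

### S1.3 Sequential linkage

**Lemma S2.** *Condition on the primary data and the randomization. Suppose a design makes at most $n'$ links in total and at most $\Lambda$ in each $X$-cube of side $h$, where $\Lambda h^q\le1/64$. For $t=2,3$, the Kullback–Leibler divergence between the two mixture laws of the revealed values satisfies*
$$\mathrm{KL}\lesssim n'\varepsilon^{2t}(\Lambda h^q)^{t-1}.$$

*Proof.* Each selection is a function of the past, so the likelihood is the product of $1+A_i\varphi(U_i)$ over the linked units. The $\omega_j$ thus remain independent under either posterior.

Suppose cell $j$ currently holds $k$ linked units, with values $y_1,\ldots,y_k$ of $A\psi_j(U)$. The posterior mean of $\omega_j$ under $\nu$ is
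$$\frac{\int\omega\prod_{l\le k}(1+\varepsilon\omega y_l)\,d\nu(\omega)}{\int\prod_{l\le k}(1+\varepsilon\omega y_l)\,d\nu(\omega)} .$$
This ratio is bounded by $2$ in absolute value, and its denominator is at least $2^{-k}$.

Expand the products and use the matching moments. If $k<t-1$, the numerator and denominator are the same under $\nu_0$ and $\nu_1$. Otherwise each differs by at most $C2^k\varepsilon^{t-1}$. The squared difference of the posterior means is therefore at most
$$C\varepsilon^{2t-2}16^k\,1(k\ge t-1)\le C\varepsilon^{2t-2}\sum_{l\ge t-1}16^l\binom kl .$$

Both predictive densities of the next revealed value lie in $[1/2,3/2]$. Their divergence is at most twice their squared $L_2$ distance, and so at most
$$C\varepsilon^{2t}h^q\sum_j\ \sum_{l\ge t-1}16^l\binom{k_j}l .$$
Here $k_j$ is the current count in cell $j$, and $j$ ranges over the cells above the selected unit's $X$-cube.

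Let $M_l$ be the final value of $\sum_j\binom{k_j}l$, summed over all cells. Counts only increase, and each $X$-cube is selected at most $\Lambda$ times. The chain rule gives
$$\mathrm{KL}\lesssim\varepsilon^{2t}\Lambda h^q\sum_{l\ge t-1}16^l\,\mathbb EM_l .$$

A selected unit falls in a given cell above its $X$-cube with conditional probability at most $2h^q$. It then raises $\binom{k_j}{l+1}$ by $\binom{k_j}l$. The same counting argument yields
$$\mathbb EM_{l+1}\le2\Lambda h^q\,\mathbb EM_l .$$
Since $M_1\le n'$, we get $\mathbb EM_l\le n'(2\Lambda h^q)^{l-1}$. Summing the geometric series proves the lemma. ∎

### S1.4 Completion of the proof

Stop a given design after $16n$ links. By Markov's inequality, this changes each law of the data by at most $1/16$ in total variation.

*The term $n^{-1/2}$.* Take $h=1$ and compare $\omega=1$ with $\omega=1+cn^{-1/2}$. On $[1,2]$, the derivative of $\tau(P_\omega)$ is $-c_1^2\omega\int\psi^2/8+O(c_1^3)$, which is bounded away from zero. Each link contributes $O(c^2/n)$ to the divergence. For small $c$, the two-point testing bound gives $\mathcal R(n,N)\gtrsim n^{-1/2}$.

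*A general criterion.* Let $h$ be small. By the binomial Chernoff bound and a union bound, with probability at least $7/8$ every $X$-cube contains at most $C\{Nh^d+\log(1/h)\}$ primary units. On this event we may take
$$\Lambda=\min\big[16n,\ C\{Nh^d+\log(1/h)\}\big].$$
We claim that, for a small constant $c_2$,
$$nh^{2ts}(\Lambda h^q)^{t-1}\le c_2\quad\Longrightarrow\quad\mathcal R(n,N)\gtrsim h^{ts},\tag{S3}$$
provided $s<D/2$ when $t=3$.

If $nh^{2ts}<1$, the claim follows from the bound $n^{-1/2}$. Otherwise the hypothesis forces $\Lambda h^q\le1/64$, and Lemma S2 gives $\mathrm{KL}\le1/8$. Stopping, the exceptional primary data and Pinsker's inequality then bound the total variation distance by $1/8+1/8+1/4$. So (S2) applies.

*The term $n^{-4s/(4s+q)}$.* Use (S3) with $t=2$, $\Lambda\le16n$, and $h$ a small multiple of $n^{-2/(4s+q)}$.

*The terms $r_2$ and $r_3$.* We may assume $r_t\ge n^{-1/2}$. For $t=3$, this and $N\ge n$ imply $s\le D/6$, so (S3) is available.

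Put $h_*=r_t^{1/(ts)}$, so that $nh_*^{2ts}=\kappa(h_*)^{t-1}$. Choose $h\le h_*$ with $h^{ts}\asymp c\,r_t/\log n$. Then $\log(1/h)\lesssim\log n$, and
$$\Lambda h^q\lesssim\frac{\log n}{\kappa(h)}\le\frac{\log n}{\kappa(h_*)} .$$
The left side of the hypothesis in (S3) is $O\{c^2(\log n)^{t-3}\}$, which is at most $c_2$ for small $c$. Thus $\mathcal R(n,N)\gtrsim r_t/\log n$. ∎

## S2 The proof of Theorem 2

### S2.1 Reductions

It suffices to attain error $r(n,N)(\log n)^C$ with $Cn(\log n)^C$ expected links. Indeed, $r(n/a,N)\le a\,r(n,N)$ for $a\ge1$, so we can then divide $n$ by a polylogarithmic factor.

Fix an integer $J\ge3$ with $s(J+1)\ge2s+D$. Link two disjoint sets of $\lfloor n/4\rfloor$ units, called the pilot sample and the linear sample. From the remaining units, form $J$ disjoint samples whose sizes are independent Poisson variables with mean $N/(4J)$.

If these sizes total more than $N/2$, link nothing further and output zero. This has probability at most $e^{-cN}$, and the final estimate will be truncated to $[-1,1]$. We may therefore analyze $J$ independent Poisson samples.

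From now on, $N$ denotes their common mean size. This changes (1) by a constant factor and leaves $N\gtrsim n$. Put $r=r(n,N)\le1$ and $K=nr^2$. By (1) and (2),
$$K\ge\max\Big\{1,\ r^{1-q/(4s)},\ \kappa\big(r^{1/(2s)}\big),\ \kappa\big(r^{1/(3s)}\big)^2\Big\},\qquad Nr^{D/(4s)}\ge r^{-1}.\tag{S4}$$

### S2.2 Expansion of the functional

Put $W=(Z,\,ZY,\,1-Z,\,(1-Z)Y)$ and $\theta(u)=p(u)\,\mathbb E(W\mid U=u)$. Then
$$\tau=\int\Phi(\theta),\qquad \Phi(\theta)=(\theta_1+\theta_3)\Big(\frac{\theta_2}{\theta_1}-\frac{\theta_4}{\theta_3}\Big).$$
The function $\theta$ has bounded Hölder norm and takes values in a fixed compact subset of $\{\theta_1,\theta_3>0\}$. After multiplying by a smooth cutoff, we may assume that $\Phi$ has bounded derivatives of every order on $\mathbb R^4$.

Let $h_0$ be the largest power of two not exceeding $n^{-1/(4s+2D)}$, and let $\mathcal H=\{h_0,h_0/2,\ldots\}$. All cubes below are dyadic. For $h\in\mathcal H$, let $\Pi_h$ be the Lebesgue $L_2$ projection onto functions that are polynomials of degree at most $\lceil s\rceil-1$ on each cube of side $h/2$. Put $\Delta_{h_0}=\Pi_{h_0}$, and $\Delta_h=\Pi_h-\Pi_{2h}$ for $h<h_0$.

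The kernels of $\Pi_h$ and $\Delta_h$ are symmetric and bounded by $Ch^{-D}$. They vanish unless both arguments lie in one cube of side $h$. Taylor's theorem gives $\|\theta-\Pi_h\theta\|_\infty\lesssim h^s$.

Let $\widehat\theta(u)$ be the pilot-sample mean of $\Pi_{h_0}(u,U)W$. Bernstein's inequality for its $O(h_0^{-D})$ coefficients gives
$$\mathrm{pr}\big(\|\widehat\theta-\Pi_{h_0}\theta\|_\infty>h_0^s\big)\lesssim h_0^{-D}\exp(-cnh_0^{2s+D})\lesssim n\exp(-c\sqrt n).$$
This event contributes negligibly to the risk, so we condition on a pilot outside it. Put $e=\theta-\widehat\theta$. Because $\widehat\theta$ lies in the range of every $\Pi_h$,
$$e=\sum_{h\in\mathcal H}\Delta_he,\qquad \|\Delta_he\|_\infty+\|e-\Pi_he\|_\infty\lesssim h^s .$$

Let $A_j(u)=\Phi^{(j)}\{\widehat\theta(u)\}/j!$, a bounded symmetric $j$-linear form. Since $h_0^{s(J+1)}\le n^{-1/2}$,
$$\tau=\int\{\Phi(\widehat\theta)+\nabla\Phi(\widehat\theta)\cdot e\}+\sum_{j=2}^J\int A_j[e,\ldots,e]+O(n^{-1/2}).\tag{S5}$$
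The only unknown part of the first integral is $\mathbb E[\nabla\Phi\{\widehat\theta(U)\}\cdot W]$. The linear sample estimates it without bias and with variance $O(1/n)$.

In the $j$th-order term, expand each copy of $e$ and sort the scales as $h'\le h_2\le\cdots\le h_j$. The number of arrangements takes one value $c'$ when $h'=h_2$, and one value $c''$ for all $h'<h_2$. Both are at most $j!$. Summing over $h'$ gives
$$\int A_j[e,\ldots,e]=\sum_{h_2\le\cdots\le h_j}I(h_2,\ldots,h_j),\qquad I=\int A_j[T_1e,\ldots,T_je],$$
where
$$T_1=c'\Delta_{h_2}+c''(\mathrm{Id}-\Pi_{h_2}),\qquad T_i=\Delta_{h_i}\quad(i\ge2).$$

Set $h_1=h_2$ and $g=(h_1\cdots h_j)^{1/2}$. The integrand of $I$ is $O(g^{2s})$. We retain a term if $g^{2s}\ge r$.

Since $r\ge n^{-1/2}$, there are $O\{(\log n)^{J-1}\}$ retained terms. At most $J(k+1)^{J-1}$ terms have $g^2=2^{-k}$, so the discarded terms total $O\{r(\log n)^{J-1}\}$. By (S5) and Minkowski's inequality, the theorem follows from the next lemma.

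**Lemma S3.** *Each retained term can be estimated with mean squared error $O(r^2)$ using $O(n)$ expected links, selected from the $X$-values and independent randomization alone.*

Fix a retained term for the rest of Section S2. Because its scales are ordered and at most one,
$$h_2\cdots h_t\ge(h_1\cdots h_t)^{(t-1)/t}\ge g^{2(t-1)/t}\ge r^{(t-1)/(ts)},\qquad 2\le t\le j.\tag{S6}$$

### S2.3 A statistic on one cube

Let $B$ be an $X$-cube of side $b\in[h_2,1]$, and let $\lambda_1,\ldots,\lambda_j\le N$ be positive. Thin Poisson sample $i$ by keeping each unit with probability $\lambda_i/N$. Define the vector-valued measure
$$\widehat e_i=\lambda_i^{-1}\sum_{\text{kept units}}W\delta_U-\widehat\theta(u)\,du .$$
Identifying linear forms with vectors, put
$$G(u)=1(x\in B)\,A_j(u)[\,\cdot\,,T_2\widehat e_2(u),\ldots,T_j\widehat e_j(u)],\qquad S_B=b^{-d}\int T_1G\cdot d\widehat e_1 .$$
The samples are independent and $T_1$ is self-adjoint, so
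$$\mathbb ES_B=b^{-d}\int_{B\times[0,1]^q}A_j[T_1e,\ldots,T_je]=O(g^{2s}).\tag{S7}$$

We next show that
$$\operatorname{var}(S_B)\lesssim\sum_{\emptyset\ne F\subset\{1,\ldots,j\}}\ \frac1{\lambda_k\max(h_k,b)^d}\prod_{i\in F\setminus\{k\}}\frac1{\lambda_ih_i^D},\qquad k=\min F.\tag{S8}$$
Write $\widehat e_i=e\,du+\zeta_i$. The $\zeta_i$ are independent and centered, and $\operatorname{var}(\int f\cdot d\zeta_i)\lesssim\lambda_i^{-1}\int|f|^2$. For $i\ge2$, it follows that $\mathbb E|T_i\zeta_i(u)|^2\lesssim(\lambda_ih_i^D)^{-1}$. Values of $T_i\zeta_i$ in different cubes of side $h_i$ are independent.

Expand $S_B$ by multilinearity. Consider the summand with $\zeta_i$ in the positions $i\in F$ and $e$ elsewhere.

- If $1\in F$, condition on the other samples. Since $T_1$ is bounded on $L_2$, the second moment is at most $Cb^{-2d}\lambda_1^{-1}b^d\prod_{i\in F\setminus\{1\}}(\lambda_ih_i^D)^{-1}$.
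- If $1\notin F$, the summand is the average of a centered random field over $B\times[0,1]^q$. Its pointwise second moment is at most $C\prod_{i\in F}(\lambda_ih_i^D)^{-1}$. Its values are uncorrelated unless the two points share a cube of side $h_k$. The fraction of such pairs is $h_k^q\min\{1,(h_k/b)^d\}$.

These two bounds give (S8).

Let $S_{\rm full}$ be the statistic with $b=1$ and every $\lambda_i=N$. It is unbiased for $I$. By (S4), (S6) and $(t-1)/t^2\le1/4$, a summand of (S8) with $|F|=t\ge2$ is then at most
$$N^{-t}(h_2\cdots h_t)^{-D}\le\{Nr^{D/(4s)}\}^{-t}\le r^2 .$$
Summands with $|F|=1$ equal $1/N\lesssim r^2$. Hence
$$\operatorname{var}(S_{\rm full})\lesssim r^2.\tag{S9}$$

### S2.4 The design and its cost

Define
$$m_*=g^{-2s-q/2}\ge1,\qquad a_i=\min(1,Nh_i^d),\qquad a=\prod_{i=2}^ja_i,\qquad \lambda_1=\min(N,m_*h_2^{-d}).$$
Let $b$ be the largest power of two in $[h_2,1]$ with $\lambda_1ab^d\le m_*$, and put $m=\lambda_1ab^d$. For $i\ge2$, set
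$$\beta_i=\max\{1,\ \lambda_1a\min(h_i,b)^d\},\qquad \lambda_i=a_i\beta_ih_i^{-d}.$$

Call an index $i\in\{1,\ldots,j\}$ *sparse* if $Nh_i^d<1$. The sparse indices form an initial segment, possibly empty. The definitions give $\lambda_i=N$ for sparse $i$ and $\lambda_i\le N$ for all $i$. Since $Nh_0^d\ge1$, a sparse index has $h_i<h_0$, and therefore $T_i\widehat\theta=0$.

Call an $X$-cube $Q\subset B$ of side $h_2$ *active* if, for each sparse $i$, the $X$-cube of side $h_i$ containing $Q$ holds a kept unit of sample $i$. The linkage rule is as follows.

> Link a kept unit of sample $i$ exactly when its $X$-cube of side $h_i$ contains an active cube.

The operator $T_1$ acts within cubes of side $h_2$. So $S_B$ is a sum of contributions from the cubes $Q$, and inactive cubes contribute zero. The linked data thus determine $S_B$.

Each sample contributes $O(m)$ expected links. If no index is sparse, sample 1 contributes $O(\lambda_1b^d)=O(m)$. If some index is sparse, use independence and bound the probability that a cube is occupied by its expected count. The expected number of active cubes, and the expected number of links from each sparse sample, are then at most
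$$C(b/h_2)^d\prod_{i\text{ sparse}}Nh_i^d=Cm .$$

For a nonsparse index $i\ge2$ there are two cases.

- If $\lambda_1a\min(h_i,b)^d\ge1$, the expected number of links is at most $C\lambda_i\max(h_i,b)^d=Cm$.
- Otherwise $\lambda_ih_i^d=1$. Some index is then sparse, because without one $\lambda_1ah_2^d\ge1$. Each active cube causes $O(1)$ expected links from sample $i$, for a total of $O(m)$.

### S2.5 The second moment

We prove that
$$m\,\mathbb ES_B^2\lesssim K.\tag{S10}$$
Since $r^{1/(2s)}\le g\le1$ and $\kappa$ is decreasing, (S4) gives
$$g^{2s-q/2}\le K,\qquad \kappa(g)\le K,\qquad \kappa(g^{2/3})^2\le K .$$
By (S7), $m(\mathbb ES_B)^2\lesssim m_*g^{4s}=g^{2s-q/2}\le K$.

For the variance, put $w_i=h_i^{-q}/\beta_i$ for $i\ge2$, so that $(\lambda_ih_i^D)^{-1}=w_i/a_i$. Consider the factor $m/\{\lambda_k\max(h_k,b)^d\}$ arising from (S8). It is at most $a$ if $k=1$ or $k$ is sparse. Otherwise it is at most one, and $a_i=1$ for all $i>k$. Consequently
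$$m\operatorname{var}(S_B)\lesssim\max_{F\subset\{2,\ldots,j\}}\prod_{i\in F}w_i.\tag{S11}$$

By the choice of $b$, either $b=1$ or $m>2^{-d}m_*$. If $\lambda_1<N$, then $a=1$ and $\lambda_1h_2^d=m_*$. In all cases $\beta_i\gtrsim\min\{m_*,\max(1,Nah_i^d)\}$. Thus
$$w_i\lesssim\max(w_i',w_i''),\qquad w_i'=\frac{h_i^{-q}}{m_*},\qquad w_i''=\frac{h_i^{-q}}{\max(1,Nah_i^d)} .$$

*Factors with $i\ge4$.* Here $h_i\ge h_4\ge g^{1/2}$, so $w_i'\le g^{2s}\le1$.

Put $\eta=r^{1/(4s)}$, which satisfies $N\eta^D\ge1$. The ordering of the scales and $h_1h_2h_3h_4\ge\eta^4$ give
$$h_4\ge\eta,\qquad h_2h_4\ge\eta^2,\qquad h_2h_3h_4\ge\eta^3 .$$
In particular, no index $i\ge4$ is sparse. So $a$ equals $1$, $Nh_2^d$ or $N^2(h_2h_3)^d$, and
$$1/w_i''\ge Nah_4^D\ge\min\{Nh_4^D,\ N^2(h_2h_4)^D,\ N^3(h_2h_3h_4)^D\}\ge1 .$$
Hence $w_i\lesssim1$ for all $i\ge4$.

*The factors $w_2$ and $w_3$ separately.* Since $h_2\ge g$, we have $w_2'\le g^{2s-q/2}\le K$ and $w_2''=\kappa(h_2)\le\kappa(g)\le K$. If $j\ge3$, then $w_3\le w_2$.

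*The product $w_2w_3$, for $j\ge3$.* By (S6), $h_2h_3\ge g^{4/3}$. Therefore
$$w_2'w_3'\le g^{4s-q/3}\le g^{2s-q/2}\le K .$$
Because $h^q\kappa(h)$ is nonincreasing,
$$w_2'w_3''\le w_2''w_3'\le\kappa(g)\,g^q(h_2h_3)^{-q}g^{2s+q/2}\le\kappa(g)\,g^{2s+q/6}\le K .$$
Finally,
$$\max(1,Nah_2^d)\max(1,Nah_3^d)\ge\max\{1,N^2(h_2h_3)^d\}.$$
Indeed, $a=1$ if neither of the indices 2 and 3 is sparse, $a=Nh_2^d$ if only index 2 is, and the right side equals one if both are. It follows that
$$w_2''w_3''\le\kappa\{(h_2h_3)^{1/2}\}^2\le\kappa(g^{2/3})^2\le K .$$

Every product in (S11) is therefore $O(K)$, which proves (S10).

### S2.6 The proof of Lemma S3

Repeat the construction $M=\lceil n/m\rceil$ times on the same Poisson samples. Each time, draw $B$ uniformly from the cubes of side $b$ and thin afresh. Let $\widehat I$ be the average of the resulting statistics.

Condition on the complete Poisson samples, including all values of $V$. The repetitions are then independent and identically distributed, and by multilinearity their conditional mean is $S_{\rm full}$. By (S9) and (S10),
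$$\mathbb E(\widehat I-I)^2\le\operatorname{var}(S_{\rm full})+M^{-1}\mathbb ES_B^2\lesssim r^2+K/n=2r^2 .$$
The expected number of links is $O(Mm)=O(n+m)$, and $m\le m_*\le r^{-1-q/(4s)}\le n$. Neither the list of retained terms nor the linkage rule depends on the pilot fit, so all links can be requested at once. This proves Lemma S3 and Theorem 2. ∎

## S3 The proof of Theorem 3

The lower bound follows from Lemma S1 and the bound $n^{-1/2}$ in Section S1.4.

For the upper bound, take $\rho=n/N$. With probability at least $1-e^{-n/8}$, at least $n/2$ units are linked, and we output zero otherwise. The linked units are independent complete records from $P$. Apply Theorem 2 to $\lfloor n/2\rfloor$ of them, treating these as the whole study.

When the two arguments of (1) both equal $n$, we have $r_2\le n^{-4s/(4s+D)}$ and $r_3\le n^{-9s/(6s+2D)}\le n^{-4s/(4s+D)}$. Hence $r(n,n)=r_{\rm ind}$. ∎

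## S4 The proof of Proposition 4

(a) Section S2 applies to $\mathbb E(Y_1)$ and $\mathbb E(Y_0)$ separately, with $\Phi=(\theta_1+\theta_3)\theta_2/\theta_1$ and $\Phi=(\theta_1+\theta_3)\theta_4/\theta_3$. Truncate the two estimates to $[0,1]$ and $[c_0,1]$, and take their ratio. This gives the upper bounds. The laws in Section S1 have $\mathbb E(Y_0)=1/2$ and $\xi=1+2\tau$, which gives the lower bounds.

(b) We have
$$\tau_w=\frac{\int(\theta_2\theta_3-\theta_1\theta_4)}{\int\theta_1\theta_3},$$
and the denominator is at least $c_0^4$. Apply Section S2 to both integrals with $J=2$ and no cutoff. The expansion (S5) is now exact, and its coefficients are bounded for the pilots on which we condition. The product $w_2w_3$ does not occur, and it was the only place where $r\ge r_3$ was used. Truncating the two estimates to their known ranges and taking the ratio gives the upper bounds.

For the lower bounds, take $A=1(Z=Y)$ in Section S1. Then
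$$\theta=\tfrac14(2+\varphi,\ 1+\varphi,\ 2+\varphi,\ 1),\qquad \tau_w=\frac{\int\varphi^2}{4+\int\varphi^2},$$
and these laws lie in $\mathcal P$ for small $c_1$. The priors for $t=2$ separate $\tau_w$ by a multiple of $\varepsilon^2$. For $h=1$, its derivative in $\omega$ is bounded away from zero on $[1,2]$. The divergence bounds use only that $A\in\{0,1\}$ is a function of $(Z,Y)$. All the lower bounds except the one for $r_3$ therefore carry over. ∎
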